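# Decentralized Linearized Consensus ADMM with Randomized Local Work at a Fixed Quantization Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DQLCA algorithm of Han, Du, Johansson and Rikos minimizes a sum of smooth strongly convex costs over a digraph by linearizing them at points of the quantization lattice $\Delta\mathbb Z^n$. For condition number $\kappa$, its proven rate requires order $\kappa^2$ iterations, and it can stall at distance $\kappa^2\sqrt n\Delta$ from the solution. We keep its lattice and its averaging protocol, and let randomly selected nodes linearize several times per iteration. The resulting method (i) converges linearly for every penalty, even with some nonconvex local costs, and (ii) reaches a neighborhood of the optimal order $\sqrt{\kappa n}\Delta$. On large networks it does so in $\tilde O(\kappa^{2/3})$ iterations, with $O(1)$ gradients per node per iteration on average. Lattice methods in which every node takes one gradient per iteration need $\Omega(\kappa)$ iterations. We also determine the exact high-dimensional minimax error after any given number of consensus rounds.

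## I. Introduction

Sensor networks, robot teams and learning systems often have to minimize a sum of private costs over one-way digital links. The common estimate on which the nodes agree then lies on a lattice. Three quantities describe such a method: its final accuracy, its number of consensus rounds, and its local computation. We study them together, and write $\omega=\sqrt n\Delta$.

**Existing Literature.** Han et al. [1] combine linearized consensus ADMM with the finite-time quantized averaging protocol of [2]. Their Theorem 1 contracts the squared error by a factor no better than $1-1/(2\kappa^2)$, up to a quantization term. It requires a large penalty and an assumed bound on the iterates. The QANM method [3] uses the same protocol and has an accelerated rate, with a neighborhood of radius $O(\kappa\omega)$. Quantized ADMM with exact local minimization is analyzed in [7] for undirected graphs. Exact convergence is possible if the quantizer is refined indefinitely [4]–[6], which leaves the fixed-lattice setting of [1].

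The strongest earlier guarantees we know in that setting follow from the centralized theory of gradients at shifted points [8]. They give radius $O(\kappa^{3/4}\omega)$ in $\tilde O(\sqrt\kappa)$ iterations, or radius $O(\sqrt\kappa\,\omega)$ in $\tilde O(\kappa)$ iterations. Without quantization, the sharp rate of over-relaxed ADMM is known [9], and round lower bounds appear in [10]. Local work and node sampling are studied in [11]–[13].

**Contribution.** We propose Randomized Lattice Consensus ADMM (RLCA) and prove the following.

**A.** For any activation probability $p\in[1/\kappa,1]$, RLCA on $N$ nodes reaches radius $O(\sqrt\kappa\,\omega)$ with $\tilde O(\sqrt{\kappa/p})$ consensus rounds and $\tilde O((p+1/N)\kappa)$ gradients per node (Theorem 1). Both counts can be polynomially smaller than $\kappa$ at once. This is impossible when the nodes compute in lock-step (Theorem 3).

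**B.** With enough local work, the deterministic minimax squared primal-dual error after $k$ rounds tends in high dimension to

$$\mathcal E_k=F^2+\theta^k(R^2-F^2),\qquad \theta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad F=\frac{\kappa-1}{4\sqrt\kappa}\,\omega, \tag{1}$$

where $R\ge F$ bounds the initial error (Theorem 2). Thus the best contraction factor and the best neighborhood are attainable together.

## II. Notation and Background

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and vector inequalities and floors are componentwise. The class $\mathcal F_{\mu,L}$ contains the differentiable $f$ for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. We use four standard facts.

- **(F1)** If $\phi\in\mathcal F_{0,K}$, then $K(\nabla\phi(a)-\nabla\phi(b))^\top(a-b)\ge\|\nabla\phi(a)-\nabla\phi(b)\|^2$.
- **(F2)** For finite convex $\Psi$, the Moreau envelope $\min_{z'}\{\Psi(z')+\frac K2\|z-z'\|^2\}$ belongs to $\mathcal F_{0,K}$. Its gradient is $K(z-z')$, where $z'$ is the minimizer.
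- **(F3)** [16], [17] Suppose data $(\phi_a,\gamma_a)$ on a subset of $\mathbb R^n$ satisfy $\phi_a\ge\phi_b+\gamma_b^\top(a-b)+\frac1{2K}\|\gamma_a-\gamma_b\|^2$ for all $a,b$. Then they are the values and gradients of some $\phi\in\mathcal F_{0,K}$.
- **(F4)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

### A. Graph-Theoretic Notions

The network is a digraph on $N\ge2$ nodes, and messages follow the direction of its edges. It is strongly connected if every node can reach every other. Its diameter $D$ is the largest directed distance between two nodes.

### B. Quantizers and Quantized Averaging

We use the protocol FTQAC of [2], as given in [1, Algorithm 2]. A node with input $y_i$ starts with mass $\chi_i=2q_i$, where $q_i=\lfloor y_i/\Delta\rfloor$, and with counter $c_i=2$. The nodes exchange integers while preserving $\sum_i\chi_i$ and $\sum_ic_i$.

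With probability one they stop in finite time with a common $m\in\mathbb Z^n$. The values recorded at the start of the last stopping test satisfy $m\le\chi_i/c_i\le m+\mathbf 1$. From these values, node $i$ forms

$$\hat z=\Delta(m+\mathbf 1),\qquad \delta_i=y_i-\Delta q_i+\tfrac\Delta2(\chi_i-c_im)-\Delta\mathbf 1. \tag{2}$$

## III. Problem Formulation

### A. Consensus Optimization on a Lattice

Node $i$ holds $f_i:\mathbb R^n\to\mathbb R$, and the network seeks the minimizer $z^*$ of $f=\frac1N\sum_if_i$.

A *lattice method* learns about the costs only through values and gradients at points of $\Delta\mathbb Z^n$. Its memory and output may be real-valued. It is a *$(k,J)$-method* if it has $k$ rounds, in each of which every node makes at most $J$ adaptive queries to its own cost and then communicates. Our lower bounds allow unrestricted communication between rounds. A method is *lock-step* if every node makes one query per round, as in DQLCA.

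### Assumptions

**Assumption 1.** The digraph is strongly connected, and the nodes know $D$ and $\Delta$.

**Assumption 2.** Each $f_i\in\mathcal F_{\mu_i,L_i}$ with $\mu_i<L_i$, and $\mu:=\frac1N\sum_i\mu_i>0$. Node $i$ knows $\mu_i$, $L_i$, $\mu$ and $L:=\frac1N\sum_iL_i$.

Unlike [1], we allow individual $\mu_i$ to be negative. Put $\kappa=L/\mu$, $K=\kappa-1$, and

$$w_i=\frac{L_i-\mu_i}{L-\mu},\qquad h_i=\frac{f_i-\frac{\mu_i}2\|\cdot\|^2}{\mu w_i}+\frac12\|\cdot\|^2\in\mathcal F_{1,\kappa}.$$

For node-indexed families, write $\bar a=\frac1N\sum_iw_ia_i$ and $\langle a,b\rangle_w=\frac1N\sum_iw_ia_i^\top b_i$, with norm $\|\cdot\|_w$. The weights have mean one and $\bar h=f/\mu$. Hence the multipliers $\lambda_i^*=-\nabla h_i(z^*)$ satisfy $\overline{\lambda^*}=0$. The primal-dual error is defined by

$$\mathcal N(z,\lambda)^2=\|z-z^*\|^2+\|\lambda-\lambda^*\|_w^2/\kappa .$$

The nodes share a starting point $z^0\in\mathbb R^n$, and $R$ is any bound on $\mathcal N(z^0,0)$. Our algorithm does not need to know $R$.

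## IV. Overview of Linearized Consensus ADMM

In DQLCA, node $i$ computes $x_i=\hat z-(\nabla f_i(\hat z)+\lambda_i)/\rho$ and submits $x_i+\lambda_i/\rho$ to FTQAC. The multiplier cancels from this vector, so the method is a rounded gradient iteration.

This limits its accuracy. Take $f_i(z)=\frac\mu2\|z-t\mathbf 1\|^2$ with $0\le t<\rho\Delta/\mu$, and start at zero. Every input rounds to zero, so the estimate never moves. The condition $\rho>L^2/\mu$ of [1, Theorem 1] therefore permits a permanent error of $\kappa^2\omega$. The same example stalls QANM, whose step is $1/L$, at errors approaching $\kappa\omega$.

## V. Linearized Consensus ADMM with Randomized Local Work

### A. RLCA Algorithm Development

**Algorithm 1 (RLCA).**

*Input:* $\rho>0$, $p\in(0,1]$, $\beta>0$ and $\epsilon\in(0,\frac12]$.

*Initialization:* $y_i=w_iz^0$, $\lambda_i=0$ and $p_i=\max\{p,w_i/N\}$.

*Iteration:* For $k=0,1,\dots$, each node $i$ does the following.

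1. Run FTQAC on $y_i$, and obtain $\hat z=\hat z^{[k]}$ and $\delta_i$ from (2).
2. Independently, with probability $p_i$, set $\xi_i=1/p_i$ and compute $(x_i,g_i)$ by Algorithm 2. Otherwise set $\xi_i=0$ and evaluate no gradient.
3. Update

$$\lambda_i^+=\lambda_i+\beta p\rho\,\xi_i(x_i-\hat z),$$

$$y_i^+=\delta_i+w_i\Big[\hat z+\frac\beta\rho\big(\lambda_i-\xi_i(g_i+\lambda_i)\big)+\frac{\lambda_i^+-\lambda_i}\rho\Big].$$

**Algorithm 2 (Local linearizations).** Set $H=1+\lceil(1+\kappa/\rho)/\epsilon^2\rceil$, $\eta=\epsilon/(\kappa+\rho)$ and $u_0=\hat z$. For $t=0,\dots,H-1$, let $a_t$ be a point of $\Delta\mathbb Z^n$ nearest to $u_t$, and set

$$r_t=\nabla h_i(a_t)+\lambda_i+\rho(a_t-\hat z),\qquad u_{t+1}=u_t-\eta r_t .$$

Return $x_i=\frac1H\sum_ta_t$ and $g_i=\frac1H\sum_t\nabla h_i(a_t)$.

Each iteration calls FTQAC once, on a vector in $\mathbb R^n$. The remainders $\delta_i$ return the mass lost to rounding, so averaging errors do not accumulate.

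**Comparison with Previous Works.** The sampling correction follows Point-SAGA [11]. Without quantization, the round count $\sqrt{\kappa/p}$ with local gradient steps is known [12]. Using $x_i$ and $g_i$ in separate updates follows the hybrid proximal idea of [14]. Evaluating gradients at a rounded accumulator is the device of [15]. What we add is the analysis on a fixed lattice, where local subproblems cannot be solved to arbitrary accuracy. Lemma 2 shows that the averaged pair $(x_i,g_i)$ nevertheless obeys the usual inequality for $\mathcal F_{1,\kappa}$, with a sharp additive loss.

### B. Convergence Analysis

We first record one property of each layer.

**Lemma 1.** *The quantities in (2) satisfy $\frac1N\sum_i\delta_i=\frac1N\sum_iy_i-\hat z$, and this vector has norm at most $\omega$.*

*Proof.* See Appendix I. ∎

**Lemma 2.** *Let $\Gamma_i=\|x_i-\hat z\|^2+(1+\kappa/\rho)\omega^2/4$. The output of Algorithm 2 satisfies*

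$$\|g_i+\lambda_i+\rho(x_i-\hat z)\|^2\le6\epsilon\rho^2\Gamma_i, \tag{3}$$

$$(\kappa+1)(g_i+\lambda_i^*)^\top(x_i-z^*)\ge\kappa\|x_i-z^*\|^2+\|g_i+\lambda_i^*\|^2-\kappa(F^2+3\epsilon\rho\Gamma_i). \tag{4}$$

*Proof.* See Appendix II. ∎

At the start of iteration $k$, define

$$V_k=\Big\|\frac1N\sum_iy_i-\frac{\bar\lambda}\rho-z^*\Big\|^2+\frac{\|\lambda-\lambda^*\|_w^2}{p\rho^2}.$$

**Theorem 1 (Global Linear Convergence of RLCA).** *Let Assumptions 1 and 2 hold, and take $\beta=1/6$ and $\epsilon=1/18$. For every $\rho>0$ and $p\in(0,1]$,*

$$\mathbb EV_{k+1}\le\Big(1-\frac\sigma{252}\Big)\mathbb EV_k+\frac{19+\kappa/\rho}{18}\,n\Delta^2,\qquad\sigma=\min\Big\{\frac1\rho,\frac{p\rho}\kappa,p\Big\}. \tag{5}$$

*In particular, if $p\ge1/\kappa$ and $\rho=\sqrt{\kappa/p}$, then*

$$\mathbb E\|\hat z^{[k]}-z^*\|^2\le3\Big(1-\frac{\sqrt{p/\kappa}}{252}\Big)^kR^2+843\,\kappa n\Delta^2, \tag{6}$$

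*and the whole network evaluates at most $650(pN+1)\sqrt{p\kappa}$ gradients per iteration in expectation. For $p=1$ the bounds hold without expectations.*

*Proof.* See Appendix III. ∎

A different tuning gives the sharp constants in (1).

**Theorem 2 (Exact Minimax Error).** *Let $R\ge F$.*

*(a) Under Assumptions 1 and 2, take $p=1$, $\beta=2$ and $\rho=\sqrt\kappa$. Run FTQAC at level $\Delta/M$, $M\ge1$, keeping all queries on $\Delta\mathbb Z^n$. After $k$ iterations, let $\hat l$ be the FTQAC output for the inputs $w_i\lambda_i/\rho$. For all $\epsilon$ below an absolute constant,*

$$\mathcal N\big(\hat z^{[k]}-\hat l,\ (\lambda_i-\rho\hat l)_i\big)\le\sqrt{\mathcal E_k}+\frac{(\sqrt\kappa+3)\omega}M+C_{\kappa,k}(R+\omega)\sqrt\epsilon,$$

*where $C_{\kappa,k}$ depends only on $\kappa$ and $k$.*

*(b) Fix $k,J,\kappa,\omega,R$, an even $N$, and $\tau>0$. Let $n$ be large enough and $\Delta=\omega/\sqrt n$. For every deterministic $(k,J)$-method there are costs $f_i\in\mathcal F_{\mu,L}$ and a starting point with $\mathcal N(z^0,0)\le R$ for which the output has $\mathcal N^2\ge\mathcal E_k-\tau$. Its squared primal error alone is at least $F^2+\frac12\theta^k(R^2-F^2)-\tau$.*

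*Proof.* See Appendix IV. ∎

The local budget $H$ does not depend on $n$. Letting $M\to\infty$ and $\epsilon\to0$ therefore makes the two bounds meet. At the original message level $M=1$, the factor $\theta$ is unchanged and the additional radius is $O(\sqrt\kappa\,\omega)$.

The last result is a benchmark for Theorem 1. A method has *depth* $T$ if its queries form $T$ successive batches of at most $N$ points, each batch chosen from earlier answers and a random seed. A $(k,J)$-method has depth at most $kJ$. A method with $Q$ queries in total has depth at most $Q$.

**Theorem 3 (Necessary Depth).** *There are absolute constants $c,C>0$ with the following property. Let $1\le T\le c\kappa$ and $n\ge C\kappa^2\ln^2(N\kappa)$. For every randomized lattice method of depth $T$ started at zero, there are identical costs in $\mathcal F_{\mu,L}$ with $\|z^*\|\le\kappa\omega/\sqrt T$ on which its error is at least $c\kappa\omega/\sqrt T$ with probability at least $9/10$.*

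*Proof.* See Appendix V. ∎

**Remark 1.** The lower bounds concern lattice methods, so they do not conflict with [4]–[6]. RLCA saves consensus rounds and total computation. By Theorem 3, it cannot also shorten the longest chain of dependent gradient evaluations below order $\kappa$. As in [1], we count calls to FTQAC and not the bits exchanged inside them.

## VI. Complexity Comparison

The table omits constants and the logarithm of the initial error. Gradient counts for RLCA are expected values, averaged over the nodes.

| Method | Radius$/\omega$ | Consensus rounds | Gradients per node |
|---|---|---|---|
| DQLCA, as analyzed in [1] | at least $\kappa^2$ | $\kappa^2$ | $\kappa^2$ |
| QANM [3] | $\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Fast gradient method [8], exact averaging | $\kappa^{3/4}$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Any lock-step lattice method (Theorem 3) | $\sqrt\kappa$ | $\Omega(\kappa)$ | $\Omega(\kappa)$ |
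| RLCA, $p=1$ | $\sqrt\kappa$ | $\sqrt\kappa$ | $\kappa$ |
| RLCA, $p=\kappa^{-1/3}$, $N\ge\kappa^{1/3}$ | $\sqrt\kappa$ | $\kappa^{2/3}$ | $\kappa^{2/3}$ |
| RLCA, $p=1/N$, $N\le\kappa$ | $\sqrt\kappa$ | $\sqrt{N\kappa}$ | $\kappa/N$ |

With $p=\kappa^{-1/3}$, an iteration costs on average the same order of work as one of DQLCA, and both totals fall below the lock-step lower bound. The choice $p=1$ matches the round count implied by Theorem 2. The choice $p=1/N$ matches the total work required by Theorem 3, up to the logarithm.

## VII. Conclusions and Future Directions

Randomized local work lets quantized linearized ADMM reach the optimal neighborhood with fewer rounds and fewer gradients than any lock-step lattice method. With enough local work, formula (1) gives the best deterministic error after every number of rounds.

We have not shown that the exponent $2/3$ is optimal at constant average work, and the constants in Theorems 1 and 3 are far from optimized. The full tradeoff between rounds and total work remains open.

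## Appendix I. Proof of Lemma 1

Since $\sum_i\chi_i=2\sum_iq_i$ and $\sum_ic_i=2N$, summing (2) gives the identity. Also $0\le y_i-\Delta q_i\le\Delta\mathbf 1$ and $0\le\chi_i-c_im\le c_i\mathbf 1$. Thus $-\Delta\mathbf 1\le\delta_i\le\frac12c_i\Delta\mathbf 1$, and every coordinate of the mean lies in $[-\Delta,\Delta]$.

## Appendix II. Proof of Lemma 2

Drop the node index, and put $\ell=\kappa+\rho$ and $s=\omega/2$. Let $\operatorname{av}$ denote the average over $0\le t<H$. Define $\operatorname{Cov}(a,b)=\operatorname{av}[(a-\operatorname{av}a)^\top(b-\operatorname{av}b)]$ and $\operatorname{Var}a=\operatorname{Cov}(a,a)$. The errors $e_t=a_t-u_t$ have norm at most $s$. Set

$$r=\operatorname{av}r_t,\qquad\zeta=\operatorname{av}u_t-u_0,\qquad C=\operatorname{Cov}(r_t,u_t),\qquad S=\eta(H-1)\ge\frac1{\epsilon\rho}.$$

The left side of (3) is $\|r\|^2$. Since $\zeta=x-\hat z-\operatorname{av}e_t$, we have $\|\zeta\|^2+\ell s^2/\rho\le3\Gamma$.

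Telescoping $\|u_t-\operatorname{av}u\|^2$ and using $u_H=u_0-\eta Hr$ gives

$$C=-\zeta^\top r-\tfrac S2\|r\|^2+\tfrac\eta2\operatorname{Var}r_t .$$

The vector $r_t$ is the gradient at $a_t$ of a fixed function in $\mathcal F_{0,\ell}$. Averaging (F1) over pairs of indices gives $\operatorname{Cov}(r_t,a_t)\ge\operatorname{Var}r_t/\ell$. By Young's inequality,

$$C\ge\operatorname{Var}r_t/(2\ell)-\ell s^2/2 .$$

Eliminating the variance, with $\eta\ell=\epsilon$, yields

$$(1-\epsilon)C\le-\zeta^\top r-\tfrac S2\|r\|^2+\tfrac12\epsilon\ell s^2. \tag{7}$$

Insert $C\ge-\ell s^2/2$ and $-\zeta^\top r\le\|\zeta\|^2/S+S\|r\|^2/4$ into (7). Then

$$\|r\|^2\le4\|\zeta\|^2/S^2+2\ell s^2/S\le6\epsilon\rho^2\Gamma,$$

which is (3). Maximizing the right side of (7) over $r$ also gives

$$C\le\|\zeta\|^2/S+\epsilon\ell s^2\le3\epsilon\rho\Gamma. \tag{8}$$

Now let $b_t=\nabla h(a_t)+\lambda^*-(a_t-z^*)$. By (F1) for $h-\frac12\|\cdot\|^2$, we have $Kb_t^\top(a_t-z^*)\ge\|b_t\|^2$. Averaging over $t$ gives

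$$(\kappa+1)(g+\lambda^*)^\top(x-z^*)-\kappa\|x-z^*\|^2-\|g+\lambda^*\|^2\ge-Z,$$

where $Z=K\operatorname{Cov}(b,a)-\operatorname{Var}b$.

Put $\nu=K^2/(K+2+2\rho)$ and $\gamma=K-\nu\in(0,K)$, so that $\nu(1+\rho)=K\gamma/2$. The vector $r_t-b_t-(1+\rho)a_t$ does not depend on $t$, and $a=u+e$. Hence

$$\begin{aligned}Z-\nu C&=\operatorname{Cov}(b,Ke+\gamma u)-\operatorname{Var}b-\tfrac{K\gamma}2\operatorname{Cov}(u+e,u)\\&\le\tfrac14\operatorname{Var}(Ke+\gamma u)-\tfrac{K\gamma}2\operatorname{Cov}(u+e,u)\\&=\tfrac{K^2}4\operatorname{Var}e-\tfrac{\gamma(2K-\gamma)}4\operatorname{Var}u\ \le\ \tfrac{K^2s^2}4=\kappa F^2 .\end{aligned}$$

Together with (8) and $0<\nu\le\kappa$, this proves (4).

## Appendix III. Proof of Theorem 1

Condition on the history through step 1 of iteration $k$. For the analysis, define $(x_i,g_i)$ at every node, whether active or not. Put

$$v=\frac1N\sum_iy_i-\frac{\bar\lambda}\rho-z^*,\qquad U_i=\frac{\lambda_i^*-\lambda_i}\rho,\qquad G_i=\frac{g_i+\lambda_i^*}\rho,$$

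$$X_i=x_i-z^*,\qquad d_i=x_i-\hat z,\qquad d_i'=U_i-G_i .$$

Then $V_k=\|v\|^2+\|U\|_w^2/p$. By Lemma 1 and step 3, there is a vector $e$ with $\|e\|\le\omega$ such that

$$\hat z-z^*=v-\bar U+e,\qquad v^+=v-\beta\bar U+\beta\,\overline{\xi d'},\qquad U_i^+=U_i-\beta p\xi_id_i. \tag{9}$$

The $\xi_i$ are independent, with mean one and second moment at most $\min\{1/p,N/w_i\}$. So $v^+$ has mean $v-\beta\bar G$ and variance at most $\beta^2\|d'\|_w^2$. Consequently,

$$\mathbb EV_{k+1}-V_k\le-2\beta\big(v^\top\bar G+\langle U,d\rangle_w\big)+\beta^2\big(\|\bar G\|^2+\|d'\|_w^2+\|d\|_w^2\big). \tag{10}$$

Since $X_i=v-\bar U+e+d_i$ and $U=G+d'$,

$$v^\top\bar G+\langle U,d\rangle_w=\langle G,X\rangle_w+\bar G^\top(\bar G+\overline{d'}-e)+\langle d',d\rangle_w .$$

We bound these three terms by (4), Young's inequality and (3), respectively:

$$\begin{aligned}2\langle G,X\rangle_w&\ge\tfrac1\rho\|X\|_w^2+\tfrac\rho\kappa\|G\|_w^2-\tfrac{2F^2}\rho-6\epsilon\bar\Gamma,\\2\bar G^\top(\bar G+\overline{d'}-e)&\ge\tfrac13\|\bar G\|^2-\tfrac23\|d'\|_w^2-6\omega^2,\\2\langle d',d\rangle_w&\ge\|d\|_w^2+\|d'\|_w^2-6\epsilon\bar\Gamma .\end{aligned}$$

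The first line uses $1\le2\kappa/(\kappa+1)\le2$. Define

$$W=\tfrac1\rho\|X\|_w^2+\tfrac\rho\kappa\|G\|_w^2+\tfrac16\big(\|\bar G\|^2+\|d\|_w^2+\|d'\|_w^2\big).$$

With $\beta=1/6$, $\epsilon=1/18$ and $F^2\le\kappa\omega^2/16$, inequality (10) becomes

$$6(\mathbb EV_{k+1}-V_k)\le-W+\Big(\frac{37}6+\frac\kappa{3\rho}\Big)\omega^2 .$$

Next, $v=\bar X-\bar d+\bar G+\overline{d'}-e$, so

$$V_k\le5\big(\|X\|_w^2+\|d\|_w^2+\|\bar G\|^2+\|d'\|_w^2+\omega^2\big)+\tfrac2p\big(\|G\|_w^2+\|d'\|_w^2\big).$$

It follows that $\sigma V_k\le42W+5\omega^2$, which proves (5).

For $p\ge1/\kappa$ and $\rho=\sqrt{\kappa/p}$, we have $\sigma=1/\rho$, $\rho\le\kappa$ and $V_0\le R^2$. Iterating (5) gives $\mathbb EV_k\le(1-\sigma/252)^kR^2+280\kappa\omega^2$. By (9), $\|\hat z^{[k]}-z^*\|^2\le3(V_k+\omega^2)$, and (6) follows. Finally, $\sum_ip_i\le pN+1$ and $H\le650\sqrt{p\kappa}$. For $p=1$, every $\xi_i$ equals one and all estimates hold pathwise.

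## Appendix IV. Proof of Theorem 2

### Part (a)

Keep the notation of Appendix III, now with $\|e\|\le\omega/M$.

We first bound $\bar\Gamma$ uniformly in $\epsilon$. By (4), $G_i^\top X_i\ge-F^2/\rho-3\epsilon\Gamma_i$. Substitute $G_i=U_i-d_i+(d_i-d_i')$ and $X_i=\hat z-z^*+d_i$. Young's inequality and (3) give, for an absolute constant $C_0$,

$$G_i^\top X_i\le-\tfrac12\|d_i\|^2+C_0\big(\|U_i\|^2+\|\hat z-z^*\|^2+\epsilon\Gamma_i\big).$$

For $\epsilon$ below an absolute constant, these two bounds imply $\bar\Gamma=O_\kappa(V_j+\omega^2)$ at each iteration $j$. By (3) and (9), $V_{j+1}=O_\kappa(V_j+\omega^2)$ as well. Thus $\bar\Gamma=O_{\kappa,k}(R^2+\omega^2)$ during the first $k$ iterations.

Put $A_i=v+U_i-\bar U$, $B_i=X_i-G_i$ and $E_i=e+d_i-d_i'$. With $\beta=2$ and $p=1$, equation (9) gives

$$X_i+G_i=A_i+E_i,\qquad A_i^+=2\bar B-B_i-E_i .$$

The map $B\mapsto2\bar B-B$ preserves $\|\cdot\|_w$. For $\rho=\sqrt\kappa$, inequality (4) rearranges to

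$$\|X_i-G_i\|^2\le\theta\|X_i+G_i\|^2+(1-\theta)(F^2+3\epsilon\rho\Gamma_i).$$

This is the contraction of [9] with an additive lattice term. The function $\varphi(t)=\sqrt{\theta t^2+(1-\theta)F^2}$ is increasing and $\sqrt\theta$-Lipschitz on $t\ge0$. Therefore

$$\|A^+\|_w\le\varphi(\|A\|_w)+(1+\sqrt\theta)\,\omega/M+O_{\kappa,k}\big((R+\omega)\sqrt\epsilon\big).$$

Initially $\|A\|_w\le R$. Applying $\varphi$ to $R$ a total of $k$ times gives $\sqrt{\mathcal E_k}$, and $(1+\sqrt\theta)/(1-\sqrt\theta)=\sqrt\kappa$.

Finally, $\|A\|_w=\mathcal N(z^*+v,\lambda-\bar\lambda)$. By Lemma 1, replacing this pair with the stated output adds at most $3\omega/M$.

### Part (b)

Normalize $\mu=1$. Each cost is a sum of two functions on disjoint blocks of coordinates. Fix $m>k$, and put

$$n_1=kNJ+N+1+m,\qquad n_2=n-n_1-m,\qquad s=\tfrac\Delta2\sqrt{n_2},\qquad r=\frac{Ks}{2\sqrt\kappa}\le F .$$

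*First block.* Use coordinates $(t,u)\in\mathbb R^m\times\mathbb R^{n_2}$, with $u$ measured from $\frac\Delta2\mathbf 1$. Start at $(0,0)$. Every lattice point has $\|u\|\ge s$. Define

$$\Psi_0=r\max_l(-t_l)+\tfrac{Ks}2\big(\|u\|-\tfrac s2\big),\qquad\Psi_j=\max\{\Psi_0,-rt_j\},\quad1\le j\le m .$$

Let $\phi_j$ be the envelope (F2) of $\Psi_j$. Every node receives $\phi_j+\frac12\|\cdot\|^2$, for one index $j\ge1$ chosen below.

At a lattice point, the minimizer defining $\phi_0$ has $u$-norm $\|u\|-s/2\ge s/2$. There $\Psi_j=\Psi_0$, while $\Psi_j\ge\Psi_0$ everywhere. The same point is therefore the minimizer for $\phi_j$. So all $\phi_j$ have identical values and gradients on the lattice.

Let $e_j$ be the $j$th coordinate vector. At $(r\kappa e_j/K,0)$, both terms defining $\Psi_j$ equal $-Ks^2/4$, so $(-re_j,0)$ is a subgradient. By (F2), $\nabla\phi_j(re_j,0)=(-re_j,0)$. Hence this block has solution $(re_j,0)$ and zero multipliers.

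The output does not depend on $j$. Its mean squared distance to these $m$ solutions is at least $r^2(1-1/m)$. Choose $j$ with at least this error.

*Second block.* We use an alternating quadratic chain, as in [10]. For orthonormal $b_1,\dots,b_m\in\mathbb R^{n_1}$ and $t_l=b_l^\top y$, define the links

$$\psi_0=-(1+\sqrt\kappa)\alpha t_1,\qquad\psi_l=\tfrac K4(t_l-t_{l+1})^2\ \ (1\le l<m),\qquad\psi_m=\tfrac{\sqrt\kappa-1}2t_m^2 .$$

Node $i$ receives $\frac12\|y\|^2$ plus the links whose index has the parity of $i$. These functions lie in $\mathcal F_{1,\kappa}$. Start at $y=0$.

At $y^*=\alpha\sum_l\theta^{(l-1)/2}b_l$, the derivative along $b_l$ equals $\sqrt\kappa\,t_l$ for nodes with the parity of $l$. It equals $-\sqrt\kappa\,t_l$ for the others. Thus $y^*$ is optimal, and its primal and dual parts contribute equally to $\mathcal N^2$ along each $b_l$. Choose $\alpha$ so that $2\|y^*\|^2=R^2-r^2$. The total initial error is then $R$.

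We select the $b_l$ during the run. In round $l$, answer all queries using only links of index below $l$, in this order:

1. Run the nodes with the parity of $l$. Their answers involve only $b_1,\dots,b_{l-1}$.
2. Choose $b_l$ orthogonal to these vectors and to all queries made so far.
3. Run the remaining nodes.

After round $k$, choose $b_{k+1},\dots,b_m$ orthogonal to all queries, to the $N+1$ output vectors, and to the earlier $b_l$. The dimension $n_1$ permits these choices. Every omitted link vanishes together with its gradient at the query concerned, so all answers were correct.

The output misses the components along $b_{k+1},\dots,b_m$. Adding the two blocks gives

$$\mathcal N^2\ge r^2\Big(1-\frac1m\Big)+(R^2-r^2)\frac{\theta^k-\theta^m}{1-\theta^m}.$$

The squared primal error obeys the same bound with the second term halved. Take $m$ large and then $n$ large, so that $r\to F$.

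## Appendix V. Proof of Theorem 3

We start from the maximum-type hard function of [18], with random hidden directions as in [19]. Step 1 is in the spirit of the least common denominator of a subspace [20].

Normalize $\Delta=\mu=1$, and set

$$b=2^{-34},\quad m=2T,\quad\alpha=\frac{bK}{8m},\quad\varrho=3\alpha\sqrt m,\quad d=\lceil2\kappa^2\ln(20N\kappa^2)\rceil .$$

Choose $c$ and $C$ so that $m\le b^2K/128$ and $d\log_2\kappa\le n$. Then $\alpha\ge16/b$, $\varrho\le bK/\sqrt T$ and $d\le n/2$.

**Step 1: a subspace far from the lattice.** Let $P$ project onto a uniformly random $d$-dimensional subspace. Fix $z\ne0$ and $0<t<1$. With independent chi-square variables, Markov's inequality gives

$$\Pr\{\|z-Pz\|\le t\|z\|\}\le\mathbb E\exp\big(\tfrac14\chi_d^2-\tfrac14(t^{-2}-1)\chi_{n-d}^2\big)\le2^{n/2}t^{n-d}.$$

For $a\ge1$, at most $(e\sum_{j\in\mathbb Z}e^{-j^2/a^2})^n\le(8a)^n$ integer points have norm at most $a\sqrt n$.

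Call a nonzero integer point bad if $\|z\|\le\sqrt{\kappa n}$ and $\|z-Pz\|\le2^{-12}\min\{\|z\|,\sqrt n\}$. Split these points into shells with outer radii $2^j\sqrt n$, for $0\le j\le\lceil\log_2\sqrt\kappa\rceil$. Since $\sum_j2^{jd}\le2\kappa^d\le2^{n+1}$, a bad point exists with probability at most

$$\sum_j(8\cdot2^j)^n\,2^{n/2}\,(2^{-11-j})^{n-d}\le2^{1-n}.$$

Also $\mathbb EP_{jj}^2=\frac{d(d+2)}{n(n+2)}\le3d^2/n^2$. We may therefore fix $P$ with no bad point and with $\sum_jP_{jj}^2\le12d^2/n$. The matrix $A=\frac K4(I-P+P/\kappa)$ then satisfies

$$z^\top Az\ge2^{-26}K\min\{\|z\|^2,n\}\qquad(z\in\mathbb Z^n). \tag{11}$$

For $\|z\|>\sqrt{\kappa n}$, this follows from $A\succeq\frac K{4\kappa}I$.

**Step 2: hidden directions.** For independent standard Gaussian vectors $\gamma_1,\dots,\gamma_m$, let $s_l=P\gamma_l/\sqrt d$. Obtain $u_l$ by clipping each coordinate of $s_l$ to $[-12/\sqrt n,12/\sqrt n]$. The inequality $(|t|-a)_+\le t^2/(4a)$ gives

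$$\mathbb E\|s_l-u_l\|^2\le\frac n{2304}\cdot\frac3{d^2}\sum_jP_{jj}^2\le\frac1{64}.$$

Moreover, $0.99\le\mathbb E\|s_l\|\le1$.

For a fixed unit vector $z$, the four quantities $u_l^\top z$, $s_l^\top z$, $\|s_l\|$ and $\|s_l-u_l\|$ are $d^{-1/2}$-Lipschitz in $\gamma_l$. The first two have mean zero. By (F4), each satisfies

$$\Pr\{\text{deviation from the mean}>1/\kappa\}\le1/(10N\kappa^2). \tag{12}$$

Exclude at most $3m^2+2m$ such events, conditioning on the other vector for inner products. Then $0.9\le\|s_l\|\le1.1$ and $\|s_l-u_l\|\le1/4$. All inner products among the $u_l$ and $s_l$ with distinct indices have magnitude at most $1.1/\kappa$. For $s=\sum_ls_l$, it follows that

$$u_l^\top s\ge\tfrac12,\qquad\|s\|^2\le2m,\qquad\sum_l(u_l^\top z)^2\le2\|z\|^2\quad(z\in\mathbb R^n). \tag{13}$$

**Step 3: the cost.** Assume (13). On $\mathbb R^{m+1}$, let $S(y)=\max_\pi\{\pi^\top y-\frac12\|\pi\|^2\}$, where $\pi$ ranges over probability vectors. This function is convex, nondecreasing, $1$-smooth, and $1$-Lipschitz in the maximum norm. It satisfies $\max y-\frac12\le S(y)\le\max y$. Its maximizer gives zero weight to every entry that is at most $\max y-1$.

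Let $\tau_l(z)=u_l^\top z/\sqrt n$ and $\psi(t)=\min\{1,(t-1)_+\}$. With entries indexed by $0,\dots,m$, define

$$y(z)=\big(\sqrt{1+\|z\|^2/n}-\varrho,\ -\tau_1(z),\dots,-\tau_m(z)\big),$$

$$o(a)=\big(0,\ 4,\ 4\psi(\tau_1(a)),\dots,4\psi(\tau_{m-1}(a))\big),$$

$$\Phi_a(z)=bKn\,S\big(y(z)+o(a)\big),\qquad a\in\mathbb Z^n .$$

The Jacobian of $y$ has squared norm at most $3/n$, and $0\preceq\nabla^2y_0\preceq I/n$. Hence $\Phi_a\in\mathcal F_{0,4bK}\subset\mathcal F_{0,K/2}$.

Take integer points $a,a'$ and put $z=a-a'$. Since $\|z\|_1\le\|z\|^2$, clipping gives $|\tau_l(z)|\le12\|z\|^2/n$. By (11),

$$\sup|\Phi_a-\Phi_{a'}|\le48bK\min\{\|z\|^2,n\}\le\tfrac14z^\top Az .$$

Write $g_a=\nabla\Phi_a(a)$. Compare the quadratic upper bound for $\Phi_a$ with the tangent plane of $\Phi_{a'}$, both evaluated at $a-\frac2K(g_a-g_{a'})$. This gives

$$\Phi_a(a)\ge\Phi_{a'}(a')+g_{a'}^\top z+\tfrac1K\|g_a-g_{a'}\|^2-\tfrac14z^\top Az .$$

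Because $\frac14z^\top Az\ge\|Az\|^2/K$, the data $\big(\Phi_a(a)+\frac12a^\top Aa,\ g_a+Aa\big)$ satisfy (F3). Let $\phi$ extend them, and give every node the cost $f=\phi+\frac12\|\cdot\|^2\in\mathcal F_{1,\kappa}$.

**Step 4: the minimizer.** Put $\tilde f(z)=bKnS(y(z))+\frac12z^\top(I+A)z$. On the lattice, $|f-\tilde f|\le4bKn$. Both functions are convex and $\kappa$-smooth, so unbiased coordinatewise rounding raises their expected values by amounts in $[0,\kappa n/8]$. Thus $|f-\tilde f|\le Kn/2$ everywhere.

At $z'=\alpha\sqrt n\,s$, every entry of $y(z')$ is at most $-\alpha/2$, by (13). Since $Pz'=z'$,

$$\tilde f(z')\le-bKn\alpha/2+2\alpha^2nm=-bKn\alpha/4 .$$

Now $\tilde f(z^*)\le\tilde f(z')+Kn$ gives $\max y(z^*)\le-\alpha/4+1/b+1/2\le-\alpha/8$. Therefore

$$\|z^*\|\le\varrho\sqrt n,\qquad\tau_l(z^*)\ge\alpha/8\quad\text{for all }l. \tag{14}$$

**Step 5: each batch reveals one direction.** Suppose an integer query $a$ satisfies $|u_l^\top a|\le\|a\|/\kappa$ for all $l\ge j$. We claim that the entries of $y(a)+o(a)$ with index above $j$ receive zero weight.

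- If $\|a\|\le\kappa\sqrt n$, those entries are at most $1$. The first index $l\ge1$ with $\tau_l(a)<2$ is at most $j$, and its entry exceeds $2$.
- If $t=\|a\|/\sqrt n>\kappa$, those entries are at most $4+t/\kappa$. Entry zero is at least $t-\varrho\ge5+t/\kappa$.

So the answer at $a$ is unchanged when those entries are deleted. It then depends only on $u_1,\dots,u_j$.

Consider the auxiliary run that always answers batch $j$ by this truncated formula. Its batch $j$ is independent of $u_j,\dots,u_m$, and its output $\hat z$ is independent of $u_{T+1},\dots,u_m$. Apply (12) to these pairs of points and directions. Including Step 2, we exclude at most $3m^2+2m+(TN+1)m\le N\kappa^2$ events.

Hence, with probability at least $9/10$, (13) holds, the auxiliary and true runs coincide, and $|u_l^\top\hat z|\le\|\hat z\|/\kappa$ for $l>T$. On this event there are two cases.

- If $\|\hat z\|>\kappa\sqrt n$, then (14) gives an error of at least $(\kappa-\varrho)\sqrt n$.
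- Otherwise $|\tau_l(\hat z)|\le1$ for $l>T$. Then (13) and (14) give $2\|\hat z-z^*\|^2\ge nT(\alpha/16)^2$.

In both cases the error is at least $c\kappa\sqrt{n/T}$, after decreasing $c$ if necessary. By averaging, one fixed choice of directions satisfying (13) gives this error with probability at least $9/10$ over the method's seed.
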